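\documentclass[smallextended]{svjour3}
\smartqed
\usepackage{amsmath,amssymb}

\begin{document}

\title{Thresholding Representation for Sparse Fraction Portfolio Selection via a Scalar Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Thresholding Representation via a Scalar Factorization}
\institute{}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the thresholding representation theorem of Cui, Peng, Zhang, Li and Wen for the sparse portfolio problem $(FP_{a,\lambda,\eta})$. The proof includes the closed form of the thresholding operator, which those authors quote and which carries most of the difficulty. Earlier derivations solve a cubic equation and then locate the threshold by a case analysis. We reverse the order: a factorization reduces the threshold to the minimum of $u+w/u$ over $u\geq1$, and one substitution then gives the nonzero minimizer. We also prove, by averaging two inequalities, that a large regularization parameter forces the zero solution, with an improved bound. Finally, the convergence properties of the IFPT algorithm and the results without short-selling follow in a few lines.
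\keywords{Sparse portfolio selection\and Fraction function\and Proximal operator\and Thresholding representation\and IFPT algorithm\and INFPT algorithm}
\subclass{65K05\and 90C26\and 90C90}
\end{abstract}

\section{Introduction}\label{sec1}

The mean-variance model of Markowitz \cite{mark} selects a portfolio of least variance among those with a prescribed expected return. Its solution typically holds nearly every available asset, while an explicit limit on the number of holdings makes the problem NP-hard \cite{bien}. A common compromise is a penalty that favors sparse weights. Brodie et al.\ \cite{bro} used the $\ell_1$-norm, which is, however, constant on fully invested portfolios without short positions.

Cui, Peng, Zhang, Li and Wen \cite{cui} used the fraction function $a|t|/(1+a|t|)$, known from image restoration \cite{gem}. The result they single out as their main one is the thresholding representation \cite[Theorem 8 and Corollary 2]{cui}: every optimal portfolio minimizes a separable surrogate function, and is a fixed point of a gradient step followed by an explicit thresholding operator. Their iterative fraction penalty thresholding (IFPT) algorithm and its nonnegative version (INFPT) are built on it.

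The surrogate part of their proof is a routine computation. The work lies in the formula for the operator \cite[Lemma 2]{cui}, which is quoted without proof. That formula was derived by Zhang and Xin \cite[Lemma III.1 and Theorem III.1]{zx} for the transformed $\ell_1$ penalty, a multiple of the fraction function. They compare three candidate thresholds, compute the discriminant and the three roots of a cubic, and distinguish five cases. In the last case the true threshold is found by solving, in an appendix, an equation containing the trigonometric formula for the largest root. Li et al.\ \cite[Lemmas 8--10]{li} also use three thresholds and Cardano's formula. These are the simplest complete derivations we know. The more recent analysis in \cite[Proposition IV.1]{gms} covers a general class of penalties, but leaves the global threshold and the nonzero minimizer implicit.

Our proof determines the threshold before looking at any critical point. Above the threshold a nonzero minimizer is then known to exist, so necessary conditions suffice to compute it. This removes the auxiliary threshold, the discriminant, the list of roots and the comparison of critical values. Small and large regularization parameters are handled together.

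The individual tools are known, and our contribution is the shorter route through them. The description of a threshold as the infimum of a difference quotient appears in Zhang and Zhang \cite{zz}, and is used for the exponential penalty in \cite[Eq.\ (15)]{lzl}. Zhang and Xin \cite[Eq.\ (3.12)]{zx} factor the same difference as we do, but only at the largest root of the cubic. Bounding nonzero minimizers by the second-order condition is a standard device \cite{cxy}, and the cosine substitution is Vi\`ete's. The surrogate function is that of Daubechies, Defrise and De Mol \cite{ddd}, and the uniqueness of its minimizer is obtained as in Beck and Eldar \cite[Theorem 2.2]{be}. No result of these papers is assumed below.

Section \ref{sec2} fixes the models and the notation. Section \ref{sec3} treats large values of $\lambda$. Section \ref{sec4}, which does not depend on Section \ref{sec3}, proves the main theorem (Theorem \ref{thm:main}) and its consequences for the two algorithms. Section \ref{sec5} gives two examples on ties at the threshold, and Section \ref{sec6} sums up.

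\section{Sparse portfolio selection models}\label{sec2}

\subsection{The fraction penalty models}

Let $R\in\mathbb{R}^{T\times n}$ contain the returns of $n$ assets over $T$ periods, let $\mu\in\mathbb{R}^n$ be their mean returns, and let $\beta$ be the target return. Write $e_m$ for the all-ones vector in $\mathbb{R}^m$. With $A=(\mu,e_n)^\top$ and $b=(\beta,1)^\top$, the return and budget constraints read $Ax=b$. For $a>0$ put
\[
\rho_a(t)=\frac{a|t|}{1+a|t|},\qquad P_a(x)=\sum_{i=1}^n\rho_a(x_i).
\]
Given $\lambda,\eta>0$, the objective function of \cite{cui} is
\[
C(x)=\frac1T\|Rx-\beta e_T\|_2^2+\lambda P_a(x)+\eta\|Ax-b\|_2^2,
\]
and the problems with and without short-selling are
\[
(FP_{a,\lambda,\eta})\quad\min_{x\in\mathbb{R}^n}C(x),
\qquad\qquad
(FP^{\geq}_{a,\lambda,\eta})\quad\min_{x\geq0}C(x).
\]

\subsection{The least squares form}

We merge the two quadratic terms by setting
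\[
M=\begin{pmatrix}R/\sqrt T\\ \sqrt\eta\,A\end{pmatrix},\qquad
y=\begin{pmatrix}\beta e_T/\sqrt T\\ \sqrt\eta\,b\end{pmatrix},\qquad
L=\frac1T\|R\|_2^2+\eta\|A\|_2^2 .
\]
Then $y\neq0$, and for all $x\in\mathbb{R}^n$,
\[
C(x)=\|Mx-y\|_2^2+\lambda P_a(x),\qquad \|Mx\|_2^2\leq L\|x\|_2^2 .
\]

\section{The problem $(FP_{a,\lambda,\eta})$ for large $\lambda$}\label{sec3}

Let
\[
c=\|y\|_2^2=\beta^2+\eta\|b\|_2^2,\qquad
q=\|M^\top y\|_\infty=\Big\|\frac\beta T R^\top e_T+\eta A^\top b\Big\|_\infty .
\]
By \cite[Theorem 4]{cui}, the solution is zero whenever
\[
\lambda\geq\bar\lambda=c+\frac{q+\sqrt{q^2+2acq}}{a}.
\]
The proof there combines first- and second-order conditions with a bound on the entries of a solution. Since $\bar\lambda\geq c+2q/a$, with strict inequality if $q>0$, the following theorem contains that result.

\begin{theorem}\label{thm:zero}
If $\lambda\geq c+2q/a$, then $0$ is the unique optimal solution of $(FP_{a,\lambda,\eta})$.
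\end{theorem}

\begin{proof}
Let $x\neq0$, $s=\|x\|_1$ and
\[
\Delta=c-\|Mx-y\|_2^2=2\langle M^\top y,x\rangle-\|Mx\|_2^2 .
\]
Then $\Delta\leq c$ and $\Delta\leq2qs$. At least one inequality is strict, because $Mx$ cannot equal both $y$ and $0$. Averaging them with weights $as/(1+as)$ and $1/(1+as)$ gives
\[
\Delta<\Big(c+\frac{2q}{a}\Big)\frac{as}{1+as}
\leq\lambda\sum_{i=1}^n\frac{a|x_i|}{1+as}\leq\lambda P_a(x).
\]
Thus $C(x)-C(0)=\lambda P_a(x)-\Delta>0$.\qed
\end{proof}

\section{Thresholding representations and algorithms}\label{sec4}

\subsection{The problem $(FP_{a,\lambda,\eta})$ and the IFPT algorithm}\label{sec41}

We start with the operator of \cite{cui}, defined here by its formula.

\begin{definition}\label{def:op}
For $\kappa>0$, the threshold is the positive number
\[
\tau_\kappa=\begin{cases}\kappa a/2,&\text{if }\kappa\leq1/a^2,\\ \sqrt\kappa-1/(2a),&\text{if }\kappa>1/a^2.\end{cases}
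\]
Let $h_\kappa(\gamma)=0$ for $|\gamma|\leq\tau_\kappa$. For $|\gamma|>\tau_\kappa$ let
\begin{align*}
h_\kappa(\gamma)&=\frac{\operatorname{sign}(\gamma)}{a}
\left[\frac{1+a|\gamma|}{3}\Big(1+2\cos\frac{\psi(\gamma)-\pi}{3}\Big)-1\right],\\
\psi(\gamma)&=\arccos\Big(\frac{27\kappa a^2}{4(1+a|\gamma|)^3}-1\Big).
\end{align*}
The thresholding operator is $\mathcal G_\kappa(x)=(h_\kappa(x_1),\dots,h_\kappa(x_n))^\top$.
\end{definition}

\begin{lemma}\label{lem:prox}
For all $\kappa>0$ and $\gamma\in\mathbb{R}$, the number $h_\kappa(\gamma)$ is well defined and minimizes
\[
f(t)=(t-\gamma)^2+\kappa\rho_a(t)
\]
over $\mathbb{R}$. If $|\gamma|\neq\tau_\kappa$, it is the only minimizer.
\end{lemma}

\begin{proof}
By symmetry assume $\gamma\geq0$. Then $f(t)>f(0)$ for $t<0$, so only $t\geq0$ matters. With $u=1+at$, $v=1+a\gamma$ and $w=\kappa a^2$,
\begin{equation}\label{eq:factor}
a^2f(t)=(u-v)^2+w-\frac wu=a^2f(0)+(u-1)\Big(u+\frac wu-1-2a\gamma\Big).
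\end{equation}
The minimum of $u+w/u$ over $u\geq1$ is attained at $u=\max\{1,\sqrt w\}$ and equals $1+2a\tau_\kappa$. Hence $0$ is a minimizer of $f$ if and only if $\gamma\leq\tau_\kappa$, and it is the only one if $\gamma<\tau_\kappa$.

Now let $\gamma>\tau_\kappa$, and let $t$ be any minimizer; one exists since $f$ is continuous and coercive. We have just seen that $t>0$. The first and second derivative tests in $u$ therefore give
\begin{equation}\label{eq:tests}
w=2u^2(v-u),\qquad w\leq u^3 .
\end{equation}
Thus $0<2(v-u)\leq u$, that is, $2v/3\leq u<v$. So we may write $u=\frac v3(1+2\cos\theta)$ with $0<\theta\leq\pi/3$, and the equation in (\ref{eq:tests}) becomes
\[
\frac{27w}{4v^3}-1=(1+2\cos\theta)^2(1-\cos\theta)-1=3\cos\theta-4\cos^3\theta=\cos(\pi-3\theta).
\]
As $0\leq\pi-3\theta<\pi$, the angle $\psi(\gamma)$ is defined and equals $\pi-3\theta$. Therefore $t=(u-1)/a=h_\kappa(\gamma)$.\qed
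\end{proof}

For a step size $\varphi>0$, define the gradient step and the surrogate function by
\begin{align*}
B_\varphi(z)&=z+\varphi M^\top(y-Mz)
=z+\frac\varphi TR^\top(\beta e_T-Rz)+\varphi\eta A^\top(b-Az),\\
F_z(x)&=\|x-B_\varphi(z)\|_2^2+\lambda\varphi P_a(x).
\end{align*}
Lemma \ref{lem:prox}, applied in each coordinate, shows that
\begin{equation}\label{eq:min}
\mathcal G_{\lambda\varphi}(B_\varphi(z))\ \text{ minimizes }F_z .
\end{equation}
The function $F_z-\varphi C$ is quadratic, with Hessian $2(I-\varphi M^\top M)$, and its gradient vanishes at $z$ by the definition of $B_\varphi$. Hence
\begin{equation}\label{eq:id}
F_z(x)-F_z(z)=\varphi\,[C(x)-C(z)]+\|x-z\|_2^2-\varphi\|M(x-z)\|_2^2 .
\end{equation}

We can now prove the main theorem. It consists of Theorem 8 and Corollary 2 of \cite{cui}, under the step size condition that they inherit from Theorem 7 there. Example \ref{ex1} shows that this condition cannot be dropped.

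\begin{theorem}[Thresholding representation]\label{thm:main}
Let $a,\lambda,\eta>0$ and $0<\varphi<1/L$. Every optimal solution $x^*$ of $(FP_{a,\lambda,\eta})$ has the following properties.
\begin{description}
\item[\rm(1)] It is the unique minimizer of $\|x-B_\varphi(x^*)\|_2^2+\lambda\varphi P_a(x)$ over $x\in\mathbb{R}^n$.
\item[\rm(2)] It satisfies $x^*=\mathcal G_{\lambda\varphi}(B_\varphi(x^*))$.
\end{description}
\end{theorem}

\begin{proof}
For $x\neq x^*$ we have $C(x)\geq C(x^*)$, so (\ref{eq:id}) gives
\[
F_{x^*}(x)-F_{x^*}(x^*)\geq(1-\varphi L)\|x-x^*\|_2^2>0 .
\]
This is part (1). Together with (\ref{eq:min}) it gives part (2).\qed
\end{proof}

\begin{remark}
Uniqueness is not stated in \cite[Theorem 8]{cui}. It is what justifies part (2) at the threshold, where the function $f$ of Lemma \ref{lem:prox} can have two minimizers.
\end{remark}

For fixed $\lambda$, the IFPT algorithm is the iteration
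\begin{equation}\label{eq:ifpt}
x^{k+1}=\mathcal G_{\lambda\varphi}(B_\varphi(x^k)).
\end{equation}
Call $\bar x$ \emph{stationary} if it minimizes $F_{\bar x}$. By (\ref{eq:id}), such a point satisfies $C(x)\geq C(\bar x)-\|x-\bar x\|_2^2/\varphi$ for all $x$, so every directional derivative of $C$ at $\bar x$ is nonnegative. By Lemma \ref{lem:prox}, it also satisfies $\bar x_i=h_{\lambda\varphi}(B_\varphi(\bar x)_i)$ whenever $|B_\varphi(\bar x)_i|\neq\tau_{\lambda\varphi}$. The usual descent argument now yields \cite[Theorem 9]{cui}.

\begin{theorem}[Convergence properties]\label{thm:conv}
Let $0<\varphi<1/L$ and let $\{x^k\}$ satisfy {\rm(\ref{eq:ifpt})}. Then $C(x^k)$ is nonincreasing, $\|x^{k+1}-x^k\|_2\to0$, and every accumulation point of $\{x^k\}$ is stationary.
\end{theorem}

\begin{proof}
By (\ref{eq:min}),
\begin{equation}\label{eq:step}
F_{x^k}(x^{k+1})\leq F_{x^k}(x)\quad\text{for all }x.
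\end{equation}
Taking $x=x^k$ and using (\ref{eq:id}), we obtain
\[
(1-\varphi L)\|x^{k+1}-x^k\|_2^2\leq\varphi\,[C(x^k)-C(x^{k+1})].
\]
So $C(x^k)$ is nonincreasing. Being nonnegative it converges, and hence $\|x^{k+1}-x^k\|_2\to0$. If $x^{k_j}\to\bar x$, then also $x^{k_j+1}\to\bar x$. Since $F_z(x)$ is continuous in $(z,x)$, (\ref{eq:step}) gives $F_{\bar x}(\bar x)\leq F_{\bar x}(x)$ for all $x$.\qed
\end{proof}

\subsection{The problem $(FP^{\geq}_{a,\lambda,\eta})$ and the INFPT algorithm}

Write $z_+$ for the coordinatewise maximum of $z$ and $0$. The first assertion below is \cite[Theorem 10]{cui}.

\begin{corollary}\label{cor:pos}
For $\kappa>0$ and $z\in\mathbb{R}^n$, the vector $\mathcal G_\kappa(z_+)$ minimizes $\|x-z\|_2^2+\kappa P_a(x)$ over $x\geq0$. If $0<\varphi<1/L$, every optimal solution $x^*$ of $(FP^{\geq}_{a,\lambda,\eta})$ satisfies $x^*=\mathcal G_{\lambda\varphi}(B_\varphi(x^*)_+)$.
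\end{corollary}

\begin{proof}
Take $\gamma=z_i$ in Lemma \ref{lem:prox}. If $\gamma\geq0$, the minimizer $h_\kappa(\gamma)$ of $f$ is already nonnegative. If $\gamma<0$, then $f$ increases on $[0,\infty)$ and is least there at $0=h_\kappa(0)$. This proves the first assertion. Using it in place of (\ref{eq:min}), the proof of Theorem \ref{thm:main} applies with $x$ restricted to $x\geq0$.\qed
\end{proof}

The same replacement proves Theorem \ref{thm:conv} for the INFPT iteration $x^{k+1}=\mathcal G_{\lambda\varphi}(B_\varphi(x^k)_+)$ with $x^0\geq0$. Stationarity then means that $\bar x$ minimizes $F_{\bar x}$ over $x\geq0$.

\section{Numerical examples}\label{sec5}

Two exact examples explain the form of the statements in Section \ref{sec4}. They are not used in the proofs. In both, $n=T=1$, $R=\mu=\beta=1$ and $\eta=1/2$, so that
\[
C(x)=2(x-1)^2+\lambda\rho_a(x),\qquad L=2,\qquad B_\varphi(x)=x+2\varphi(1-x).
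\]

\begin{example}\label{ex1}
Let $a=1$ and $\lambda=9/2$. Then $C(x)>C(0)$ for $x<0$, and
\[
C(x)-C(0)=\frac{2x(x-1/2)^2}{1+x}\quad\text{for }x\geq0 .
\]
The optimal solutions are thus $0$ and $1/2$. For $\varphi=1/L$ the map $B_\varphi$ is constant, so they cannot both satisfy part (2) of Theorem \ref{thm:main}. For $\varphi>1/L$, (\ref{eq:id}) gives $F_0(1/2)-F_0(0)=(1-2\varphi)/4<0$, so the solution $0$ does not even minimize its surrogate function.
\end{example}

\begin{example}\label{ex2}
Let $a=2$, $\lambda=4$, $\varphi=1/4$ and $x^0=1$, so that $\lambda\varphi=1$ and $\tau_1=3/4$. Put $u_k=1+2x^k$. If $u_k>2$, then $B_\varphi(x^k)>3/4$, and (\ref{eq:tests}) shows that $u=u_{k+1}$ satisfies
\[
u_k=2u+\frac4{u^2}-3,\qquad u^3\geq4 .
\]
The function $2u+4/u^2-3$ increases for $u^3\geq4$ and equals $2$ at $u=2$. Hence $u_{k+1}>2$. Moreover $u_k-u=(u-2)^2(u+1)/u^2$, so $u_k$ decreases to $2$ and $x^k\to1/2$. However,
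\[
\mathcal G_1(B_\varphi(1/2))=h_1(3/4)=0 .
\]
The limit is stationary by Theorem \ref{thm:conv}, but it is not a fixed point of the single-valued map (\ref{eq:ifpt}). The fixed point equation that ends the proof of \cite[Theorem 9]{cui} must therefore be read as membership in the set of minimizers of the surrogate function, as we have done.
\end{example}

\section{Conclusions}\label{sec6}

The thresholding representation of \cite{cui}, including its explicit operator, follows for all $a,\lambda,\eta>0$ from three elementary steps. The factorization (\ref{eq:factor}) gives the threshold, the derivative tests (\ref{eq:tests}) give the value above it, and the identity (\ref{eq:id}) transfers the scalar result to optimal portfolios. The same steps cover the model without short-selling and the convergence properties of both algorithms for fixed $\lambda$. Independently, a direct comparison with $C(0)$ shows that the optimal solution vanishes for every $\lambda\geq c+2q/a$.

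\end{document}
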